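\documentclass{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nxt}{\mathord{\bigcirc}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Near-Exact Finite-Horizon Temporal Logic Verification of Stochastic Systems Using Barrier Certificates without Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives a method for bounding the probability that a discrete-time stochastic system on a Borel state space violates a linear temporal logic formula $\varphi$ over traces of length $N$. The sum-product bound of Jagtap, Soudjani and Zamani has no accuracy guarantee and, like later complete methods, starts from an automaton. We replace it by a sum of at most $N^k$ signed tasks. Each task observes the initial state and at most $k$ further instants, and has its own barrier certificate. For a safe formula whose violations are witnessed at $h$ instants, $k=O(h\log N\,(h\log N+\log(1/\eps)))$ suffices for a bound within a factor $1+\eps$ of the true probability, however long the formula and however rare the violation. For any formula of depth $d$, additive error $\eps$ is reached with $k=(O(\log(N|\varphi|/\eps)))^{6d+4}$. These certificates are Borel functions that remember the observed states. For fixed $h$ or $d$, quasi-polynomially many certificates of the current state alone suffice if the system is finite, or has a bounded state set of fixed dimension and a log-Lipschitz transition density. In contrast, for a safe formula of depth two and size $O(m^2)$, every product with a nonnegative automaton needs $e^{\Omega(\sqrt m)}$ states to reach a fixed accuracy.
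\end{abstract}

\section{Introduction}

Formal verification of a stochastic system asks for a guaranteed bound on the probability that its trajectories meet a temporal specification. Barrier certificates give such bounds through inequalities on the one-step dynamics. They were used for stochastic safety in \cite{PJP} and, in the form of $c$-martingales, over finite horizons in \cite{ST}. Following the deterministic treatment in \cite{WTL}, Jagtap, Soudjani and Zamani \cite{JSZ} extended them to safe linear temporal logic (LTL) over finite traces. Their main result \cite[Theorem~2]{JSZ} starts from a deterministic finite automaton (DFA) for the negated formula. It bounds one reachability probability per triplet of consecutive automaton states, multiplies these bounds along each accepting run, and adds over the runs. The same decomposition is used for synthesis in \cite{JSZ2}. It is sound, but it comes with no guarantee of accuracy.

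More recent work addresses this conservatism. Time-varying certificates follow the dynamic programming recursion more closely \cite{MLL}, and sum-of-squares certificates are complete for reach-avoid problems under regularity assumptions \cite{Xue}. General specifications are handled on the product of the system with an automaton \cite{AGR,HMSZ}, for which complete proof rules are now known \cite{AGIR}. The product, however, needs one function per automaton state. A DFA can be doubly exponential in the formula \cite{DV15}, and the exact methods for finite Markov chains that avoid determinization remain singly exponential \cite{CY,BKKMW}. Exponential growth already occurs for a conjunction of many simple requirements.

In this work, we obtain a guarantee of accuracy without any automaton. We bound the indicator of violation, on every path, by an expression built from squares. Expanding it gives tasks of both signs, each of which observes few time instants and is certified separately. Our main result, Theorem~\ref{thm:main}, holds for every system on a Borel space and assumes no stability, mixing or continuity.
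\begin{itemize}
\item For a safe formula whose violations are witnessed at $h$ instants, the bound can be made at most $1+\eps$ times the true probability, at all initial states at once. Each task observes $O(h\log N(h\log N+\log(1/\eps)))$ instants. This does not depend on the number of conjoined requirements.
\item For an arbitrary formula of depth $d$, including the until operator, additive error $\eps$ is reached with $(O(\log(N|\varphi|/\eps)))^{6d+4}$ instants per task. The exponent must grow linearly with $d$ (Proposition~\ref{prop:order}).
\end{itemize}
For fixed $h$ or $d$ the number of certificates is thus quasi-polynomial, and for finite systems they can be computed deterministically in quasi-polynomial time. In the worst case no choice of automaton matches this: Propositions~\ref{prop:dfa} and~\ref{prop:nonneg} give lower bounds of the form $e^{\Omega(\sqrt m)}$ for formulas of size $O(m^2)$, even if the automaton only over-approximates the violations. To our knowledge, this is the first barrier method with guaranteed accuracy whose size is quasi-polynomial for these classes of formulas.

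The gain concerns the specification and not the state dimension. In general our certificates are Borel functions that store the observed states. Certificates of the current state alone are obtained under Assumption~\ref{ass:cells}, and our bound on their number is exponential in the dimension. We do not prove degree bounds for polynomial certificates.

The tools come from other areas. Squares with free weights are Selberg's sieve \cite{Sel}. The two forms used here adapt the proofs of Bazzi \cite{Baz}, Razborov \cite{Raz} and Braverman \cite{Bra} that bounded independence fools constant-depth circuits on uniform bits. Conditioning on a witness to get relative error is the idea of Karp, Luby and Madras \cite{KLM}. To pass from uniform bits to trajectories, we combine Tal's Fourier bound \cite{Tal}, a symmetrization from \cite{BOW}, and the classical sampling of a path by midpoints (see, e.g., \cite{BPR}). The closest uses of such a transfer that we know are \cite{CGMV,FYYZ}, which obtain mean-square approximations of circuits under classes of finite graphical models, for the purpose of learning.

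\section{Preliminaries}

\subsection{Notations}
We write $[N]=\{0,\dots,N-1\}$ and $x_I=(x_t)_{t\in I}$. The symbol $\log$ is the logarithm to base two. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants unless stated otherwise. A quantity is quasi-polynomial if its logarithm is bounded by a polynomial in the logarithms of the parameters.

A \emph{circuit} has $\{0,1\}$-valued inputs, AND and OR gates of any fan-in, and negations on its wires. Its size is the number of inputs and gates. Its depth is the largest number of gates on a path.

\subsection{Discrete-time stochastic systems}
As in \cite{JSZ}, a system $S=(X,V_{\mathsf w},w,f)$ consists of standard Borel spaces $X$ and $V_{\mathsf w}$, an i.i.d.\ sequence $w$ in $V_{\mathsf w}$, and a Borel map $f$. The state evolves by
\[
x_{t+1}=f(x_t,w_t).
\]
Let $P(x,\cdot)$ be the law of $f(x,w_0)$. We fix a horizon $N\ge2$ and write $\bx=(x_0,\dots,x_{N-1})$ for a path. Expectation from the initial state $x_0$ is denoted by $\E_{x_0}$.

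\subsection{Linear temporal logic over finite traces}
Let $\Pi$ be a finite set of atomic propositions and $L:X\to\Sigma\subseteq2^\Pi$ a Borel labeling. Formulas of LTL$_F$ are built from true, false and propositions with $\neg,\wedge,\vee$, next $\nxt$, eventually $\lozenge$, always $\square$ and until $\mathcal U$. They are read on the trace $L(x_0),\dots,L(x_{N-1})$ with the semantics of \cite{DV13}. In particular, $\nxt\varphi$ is false at the last position.

We allow $\wedge$ and $\vee$ to have any number of arguments. The \emph{size} $|\varphi|$ is the number of nodes of the syntax tree. The \emph{depth} $d$ is the largest number of operators $\wedge,\vee,\lozenge,\square,\mathcal U$ on a branch, or $1$ if there are none.

\begin{definition}
A formula is \emph{safe} if it is built from true, false, propositions and negated propositions with $\wedge,\vee,\nxt,\square$. Its \emph{witness size} $h$ is $1$ if it has no temporal operator. Otherwise it is given by
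\[
h(\nxt\varphi)=h(\square\varphi)=h(\varphi),\quad
h\Big(\bigwedge_i\varphi_i\Big)=\max_i h(\varphi_i),\quad
h\Big(\bigvee_i\varphi_i\Big)=\sum_i h(\varphi_i).
\]
\end{definition}
Safe formulas are the class treated in \cite{JSZ}. The three specifications studied there have witness size at most $3$, and any conjunction of such specifications does too.

\subsection{Problem formulation}
Let $F(\bx)=1$ if the trace of $\bx$ violates $\varphi$, and $F(\bx)=0$ otherwise. Put $p(x_0)=\E_{x_0}F$.

\begin{problem}
Given $S$, $L$, $\varphi$, $N$ and $\eps\in(0,1/2]$, certify an upper bound on $p(x_0)$ with relative or additive error at most $\eps$, using few certificates.
\end{problem}

\noindent\textbf{Example 1.} Let $n\ge8$ be a multiple of $4$, $m=n^2$ and $N=2m+1$. Let $x_{t+1}=w_t$ be uniform on $X=[0,1]$, and let the proposition $a$, a fault, hold on $[0,1/n]$. The formula
\begin{equation}\label{eq:ex}
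\varphi_m=\bigwedge_{i=1}^m\nxt^i\big(\neg a\vee\nxt^m\neg a\big)
\end{equation}
says that no fault at times $1,\dots,m$ recurs exactly $m$ steps later. It is safe, with size $O(m^2)$, depth $2$ and witness size $2$. \qed

\section{Barrier Certificate}

We first describe the quantities that a single certificate has to bound.

\begin{definition}
A \emph{task of order $k$} is a bounded Borel function $\psi:X^N\to\R$ that depends only on $x_0$ and $x_I$, for some $I\subseteq\{1,\dots,N-1\}$ with $|I|\le k$. It is a \emph{sequential reachability task} if
\[
\psi(\bx)=\kappa\prod_{t\in[N]}\one_{X_t}(x_t),
\]
where $\kappa\in\R$ and the Borel sets $X_t$ equal $X$ for $t\notin I\cup\{0\}$. A function has \emph{order $k$} if it is a finite sum of tasks of order $k$.
\end{definition}
Orders add under multiplication. Collecting terms with the same $I$ writes any function of order $k$ as a sum of at most $N^k$ tasks.

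The next theorem is the usual $c$-martingale argument in time-varying form. The certificates may be negative.

\begin{theorem}\label{thm:barrier}
Let $\psi$ be a task with time set $I$, and let $c\ge0$. A \emph{barrier certificate} for $\psi$ is a family $(B_t)_{t\in[N]}$ of bounded Borel functions of one of the following two kinds.
\begin{enumerate}
\item[(i)] $B_t$ depends only on $x_0$, $x_t$ and $x_{I\cap[t]}$, and for all paths and $t<N-1$,
\[
B_{N-1}\ge\psi,\qquad \E\,B_{t+1}\big(x_0,\dots,x_t,f(x_t,w_t)\big)\le B_t(x_0,\dots,x_t)+c.
\]
\item[(ii)] $\psi$ is a sequential reachability task, $B_t:X\to\R$, and for all $x\in X$ and $t<N-1$,
\[
B_{N-1}\ge\kappa\one_{X_{N-1}},\qquad \one_{X_t}(x)\,\E\,B_{t+1}\big(f(x,w_t)\big)\le B_t(x)+c.
\]
\end{enumerate}
In both cases $\E_{x_0}\psi\le B_0(x_0)+c(N-1)$. Every task has a certificate of kind (i), and every sequential reachability task has one of kind (ii), with $c=0$ and $B_0(x_0)=\E_{x_0}\psi$ for all $x_0$.
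\end{theorem}
\begin{proof}
In case (i), $\E_{x_0}B_{t+1}\le\E_{x_0}B_t+c$, and we sum over $t$. In case (ii), the functions $B_t(x_t)\prod_{s<t}\one_{X_s}(x_s)$ satisfy the inequalities in (i), since the product lies in $\{0,1\}$ and $c\ge0$. For the last claim, define $B_t$ backwards by equalities with $c=0$. Integrating $x_{t+1}$ against $P(x_t,\cdot)$ leaves a function of the permitted variables. \qed
\end{proof}

\section{Decomposition into Signed Tasks}

Call $G:X^N\to\R$ a \emph{majorant} if $G\ge F$ on every path. We construct two families of majorants. Both contain free functions, called \emph{weights}, and both are majorants for every choice of weights, so this inequality never has to be checked. We then prove the approximation lemma that supplies good weights.

\subsection{Safe formulas}
For $I\subseteq[N]$, evaluate the safe formula $\varphi$ while reading every proposition and every negated proposition at a position outside $I$ as true. Let $T_I(\bx)=1$ if the result is false, and $T_I(\bx)=0$ otherwise. This function depends only on $x_I$. List the sets of size at most $h=h(\varphi)$ as $I_1,\dots,I_M$, so that $M\le(N+1)^h$, and put $T_i=T_{I_i}$. For bounded Borel weights $g_{ij}$ define
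\begin{equation}\label{eq:sieve}
G=\sum_{i=1}^M T_i\Big(1-\sum_{j<i}T_j\,g_{ij}\Big)^2 .
\end{equation}

\begin{lemma}\label{lem:sieve}
We have $F=\max_iT_i$, and \eqref{eq:sieve} is a majorant.
\end{lemma}
\begin{proof}
The operators of a safe formula are monotone. Hence $T_I$ increases with $I$, and $T_I\le T_{[N]}=F$.

Suppose that a subformula $\chi$ is false at position $t$. We show by induction that it is still false in the above evaluation for some $I$ with $|I|\le h(\chi)$. If $\chi$ has no temporal operator, take $I=\{t\}$. For a conjunction, take the set of one false conjunct. For a disjunction, take the union of the sets of all disjuncts. For $\square$, take the set of the argument at one position where it fails. For $\nxt$, take the set of the argument at $t+1$, or $\emptyset$ if $t=N-1$. This proves $F=\max_iT_i$.

All terms of \eqref{eq:sieve} are nonnegative. If $F=1$, the term of the first $i$ with $T_i=1$ equals $1$. \qed
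\end{proof}

Zero weights give the union bound. Other weights correct for paths that have several witnesses.

\medskip
\noindent\textbf{Example 1.} (continued) It is enough to list the sets $I_i=\{i,m+i\}$ for $i=1,\dots,m$. Then $T_i$ indicates a fault at both times. \qed

\subsection{General formulas}
Let $\varphi$ be any LTL$_F$ formula of depth $d$. Unroll it into a circuit for $1-F$, with one wire for each subformula and position. The inputs are constants and the indicators of $a\in L(x_t)$. The operators $\neg$ and $\nxt$ need no gate, $\wedge,\vee,\lozenge,\square$ need one, and $\mathcal U$ needs an OR of at most $N$ ANDs. The depth $\Delta$ can be taken between $1$ and $2d$, and the size and all fan-ins are bounded by some $s=O(|\varphi|N^2)$. By De Morgan's laws we may assume that all gates are OR gates.

We use the probabilistic polynomials of \cite{BRS,Tar}. Fix $\delta\in(0,1/2]$ and put
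\[
b=\lceil\log(4s)\rceil,\qquad \tau=\lceil6\ln(s/\delta)\rceil,\qquad D=b\tau .
\]
Number the wires entering each gate by distinct elements of the field $\mathbb F_{2^b}$, viewed as $b$-bit vectors. Let $\mathcal R$ be the set of all tuples $\rho=(\alpha_i,\beta_i)_{i=1}^\tau$ over this field. For $1\le i\le\tau$ and $1\le j\le b$, let $A_{ij}$ be the set of $e$ such that the first $j$ bits of $\alpha_ie+\beta_i$ vanish. Replace each gate, with incoming values $y_e$, by
\[
1-\prod_{i,j}\Big(1-\sum_{e\in A_{ij}}y_e\Big),
\]
where the sums run over wires of that gate. Replace each negation by $y\mapsto1-y$, and call the resulting output $Z_\rho(\bx)$. For bounded Borel weights $g_\rho$ define
\begin{equation}\label{eq:gen}
G=\frac1{(1-\delta)|\mathcal R|}\sum_{\rho\in\mathcal R}\big(1-Z_\rho\,g_\rho\big)^2 .
\end{equation}
Call $\rho$ \emph{good} for $\bx$ if, for every gate of the original circuit with a true incoming wire, some $A_{ij}$ contains exactly one of its true incoming wires.

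\begin{lemma}\label{lem:gen}
For every path, at least a fraction $1-\delta$ of $\mathcal R$ is good, and $Z_\rho=1-F$ for good $\rho$. Hence \eqref{eq:gen} is a majorant. Each $Z_\rho$ has order $D^\Delta$ and satisfies $|Z_\rho|\le K$, where $\log K=2D^\Delta\log(3s)$.
\end{lemma}
\begin{proof}
Consider a gate with $\ell\ge1$ true incoming wires, and choose $j$ with $2\ell\le2^j<4\ell$. For uniform $\rho$, the events $e\in A_{ij}$ are pairwise independent and have probability $2^{-j}$. So $A_{ij}$ contains exactly one true wire with probability at least $\ell2^{-j}(1-\ell2^{-j})\ge3/16$. The trials $i=1,\dots,\tau$ are independent, so the gate fails with probability at most $(13/16)^\tau\le\delta/s$. A union bound over the gates gives the first claim.

For good $\rho$, induction over the gates shows that each polynomial takes the value of its gate. If $F=1$, at least $(1-\delta)|\mathcal R|$ terms of \eqref{eq:gen} therefore equal $1$, and $G\ge1$. If $F=0$, we have $G\ge0$.

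Each layer multiplies the order by at most $D$. If the values entering a layer are bounded by $K'\ge1$, those leaving it, negated or not, are bounded by $1+(1+sK')^D\le(3sK')^D$. Iterating from $K'=1$ gives the bound $K$. \qed
\end{proof}

\subsection{Approximation along trajectories}
We use the following theorem of Tal \cite{Tal}. Here $\widehat H(A)$ denotes the Fourier--Walsh coefficient of a function on the uniform cube.

\begin{lemma}[Tal]\label{lem:tal}
Let a $\{0,1\}$-valued function $H$ on the cube be computed by a circuit of depth $\Delta+1\ge2$ and size $s\ge2$ whose inputs are the coordinates. Then
$\sum_{|A|>q}\widehat H(A)^2\le2\exp\big(-q/(C\log s)^\Delta\big)$ for all $q\ge0$.
\end{lemma}

We need a version for trajectories that holds conditionally on prescribed states.

\begin{lemma}\label{lem:approx}
Let $H:X^N\to\{0,1\}$ be computed by a circuit of depth $\Delta\ge1$ and size $s\ge2$ whose inputs are Borel functions, each depending on at most $h\ge1$ coordinates of $\bx$. Let $0\in J\subseteq[N]$ and $\eta\in(0,1/2]$. There is a function $g$ of order
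\[
|J|+\big(C(\log s+h\log N)\big)^\Delta\log(1/\eta)
\]
such that, for every $x_0$, $\E_{x_0}[(H-g)^2\mid x_J]\le\eta$ almost surely.
\end{lemma}
\begin{proof}
\emph{Step 1: independent coordinates.} Starting from $J$, we insert the remaining times one by one. If $N-1\notin J$, insert it first, with the single parent $\max J$. Then proceed in rounds. In each round, between any consecutive present times $t'<t''$ with $t''-t'\ge2$, insert $t=\lfloor(t'+t'')/2\rfloor$ with parents $t'$ and $t''$. All times are present after at most $\lceil\log N\rceil$ rounds.

The conditional law of $x_t$, given the states present before it, is a Borel kernel $\mathsf K_t$ of the parent states only. For one parent it is a power of $P$. For two parents, disintegration of kernels on Borel spaces \cite[Chapter~1]{Kal} gives $\mathsf K_t$ with
\[
P^{t-t'}(x_{t'},dx_t)\,P^{t''-t}(x_t,dx_{t''})=P^{t''-t'}(x_{t'},dx_{t''})\,\mathsf K_t(x_{t'},x_{t''};dx_t).
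\]
The joint law of the present states is the product of the transition kernels between consecutive present times, so this identity proves the claim.

Identify $X$ with a Borel subset of $[0,1]$. Let $\Gamma_t$ be the distribution function of $\mathsf K_t$ and $Q_t$ its quantile function. Both are jointly Borel in their argument and the parent states. Where $Q_t$ leaves $X$, redefine it to be a fixed point of $X$. For $t\notin J$, take uniform variables $v_t$ on $[0,1]$, independent of each other and of $\bx$, and put
\begin{equation}\label{eq:seed}
u_t=(1-v_t)\,\Gamma_t(x_t-)+v_t\,\Gamma_t(x_t).
\end{equation}
By the distributional transform \cite{Rus}, $u_t$ is uniform conditionally on the states and the variables $v$ present before $t$, and $x_t=Q_t(u_t)$ almost surely. Thus the $u_t$ are i.i.d.\ uniform and independent of $x_J$. Applying the maps $Q_t$ in the order of insertion defines a Borel map $\Phi$, not depending on the initial state, with $\bx=\Phi(x_J,u)$ almost surely.

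Both directions are local. By \eqref{eq:seed}, $u_t$ depends on $v_t$ and at most three states. Conversely, each coordinate of $\Phi(y,u)$ depends on $y$ and at most $\ell=1+\lceil\log N\rceil$ coordinates of $u$. These are $u_{N-1}$ and, for each round, the coordinate of the midpoint of the one interval containing the given time. Indeed, the endpoints of that interval come from $J$, from $N-1$, or from midpoints of intervals that contain it.

\emph{Step 2: decay of the orthogonal expansion.} Fix $y\in X^J$ and put $H_y(u)=H(\Phi(y,u))$. Its orthogonal decomposition \cite[Chapter~8]{OD} is $H_y=\sum_AH_{y,A}$, where
\[
H_{y,A}(u_A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\E[H_y\mid u_{A'}].
\]
These functions are bounded and jointly Borel in $(y,u_A)$.

Take two independent uniform vectors $u,u'$. For a bit vector $z$, let $u^z$ have coordinate $u_t$ where $z_t=0$ and $u'_t$ where $z_t=1$. Put $H_y^{u,u'}(z)=H_y(u^z)$. As a function of $z$, each input of the circuit depends on at most $h\ell$ bits. Push all negations to the inputs. Write an input, or its negation, in disjunctive normal form where it enters an OR gate and in conjunctive normal form where it enters an AND gate, and merge the equal gates. This gives a circuit for $H_y^{u,u'}$ of depth $\Delta+1$ and size $O(s2^{h\ell}+N)$. By Lemma~\ref{lem:tal}, its Fourier weight above level $q$ is at most $2e^{-q/\theta}$, where $\theta=(C(\log s+h\log N))^\Delta\ge1$. Its total Fourier weight is at most $1$, so
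\begin{equation}\label{eq:mom}
\sum_Ae^{|A|/(2\theta)}\,\widehat{H_y^{u,u'}}(A)^2\le1+\int_0^\infty\frac{e^{q/(2\theta)}}{2\theta}\,2e^{-q/\theta}\,dq=3 .
\end{equation}

Let $z$ be uniform, and obtain $z'$ by flipping each bit independently with probability $\lambda$. Then $u^z$ is uniform, and $u^{z'}$ arises from it by resampling each coordinate with probability $\lambda$. Computing $\E[H_y(u^z)H_y(u^{z'})]$ in the two expansions gives
\[
\sum_A(1-\lambda)^{|A|}\|H_{y,A}\|_2^2=\E_{u,u'}\sum_A(1-2\lambda)^{|A|}\,\widehat{H_y^{u,u'}}(A)^2,\qquad\lambda\in[0,1].
\]
Both sides are polynomials in $\lambda$, so the identity also holds at $\lambda=-1/(4\theta)$. There $1-2\lambda\le e^{1/(2\theta)}$ and $1-\lambda\ge e^{1/(5\theta)}$. With \eqref{eq:mom} we obtain, for $q=\lceil5\theta\ln(3/\eta)\rceil$ and every $y$,
\begin{equation}\label{eq:tail}
\sum_{|A|>q}\|H_{y,A}\|_2^2\le3e^{-q/(5\theta)}\le\eta .
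\end{equation}

\emph{Step 3: back to the states.} With $u=u(\bx,v)$ given by \eqref{eq:seed}, define
\[
g(\bx)=\sum_{|A|\le q}\int H_{x_J,A}\big(u_A(\bx,v)\big)\,dv .
\]
Each term is bounded and depends on $x_J$ and at most $3q$ other states, so $g$ has the stated order. Almost surely $H(\bx)=H_{x_J}(u)$, and $u$ is uniform given $x_J$. By Jensen's inequality in $v$, $\E_{x_0}[(H-g)^2\mid x_J]$ is at most the left side of \eqref{eq:tail} at $y=x_J$. \qed
\end{proof}

\section{Computation of Probabilities Using Barrier Certificates}

We now combine the decomposition with Theorem~\ref{thm:barrier}. Part (i) of the next theorem takes the place of \cite[Theorem~2]{JSZ}. Parts (ii) and (iii) quantify its accuracy.

\begin{theorem}\label{thm:main}
Let $S$ be any system, $N\ge2$ and $\eps\in(0,1/2]$.
\begin{enumerate}
\item[(i)] Let $G$ be given by \eqref{eq:sieve} for a safe formula, or by \eqref{eq:gen} for any formula, with arbitrary weights. Write $G=\sum_\nu\psi_\nu$ as a finite sum of tasks, and let $(B_{\nu,t})_t$ be a barrier certificate for $\psi_\nu$ with constant $c_\nu$. Then, for every $x_0$,
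\begin{equation}\label{eq:bound}
p(x_0)\le\bar p(x_0):=\sum_\nu\big(B_{\nu,0}(x_0)+c_\nu(N-1)\big).
\end{equation}
\item[(ii)] If $\varphi$ is safe with witness size $h$, there are weights in \eqref{eq:sieve} and at most $N^k$ tasks of order
\[
k=O\big(h\log N\,(h\log N+\log(1/\eps))\big),
\]
with certificates, such that $\bar p(x_0)\le(1+\eps)\,p(x_0)$ for all $x_0\in X$.
\item[(iii)] If $\varphi$ is any LTL$_F$ formula of depth $d$, there are weights in \eqref{eq:gen}, with $\delta=\eps/10$, and at most $N^k$ tasks of order
\[
k=\big(C\log(N|\varphi|/\eps)\big)^{6d+4},
\]
with certificates, such that $\bar p(x_0)\le p(x_0)+\eps$ for all $x_0\in X$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemmas~\ref{lem:sieve} and~\ref{lem:gen}, $p(x_0)\le\E_{x_0}G$. Apply Theorem~\ref{thm:barrier} to each task. By the last claim of that theorem, $\bar p(x_0)=\E_{x_0}G$ can be attained for all $x_0$. For (ii) and (iii), it therefore suffices to choose weights for which $G$ has the stated order and mean.

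(ii) Put $H_j=\prod_{l<j}(1-T_l)$. Since $H_{j+1}=H_j-T_jH_j$, we have
\[
1-\sum_{j<i}T_jH_j=H_i,\qquad\sum_{i=1}^MT_iH_i=F .
\]
Each $H_j$ is computed by a circuit of depth $1$ and size at most $M+1$ whose inputs depend on at most $h$ states. Let $\zeta=\eps/(3M)$ and $J_i=I_i\cup\{0\}$. Let $g_{ij}$ be the approximation of $H_j$ given by Lemma~\ref{lem:approx} with $J=J_i$ and $\eta=(\zeta/M)^2$. Since $\log M=O(h\log N)$, the weights, and hence $G$, have the stated order.

The $i$th bracket in \eqref{eq:sieve} equals $H_i+e_i$, where $e_i=\sum_{j<i}T_j(H_j-g_{ij})$. By the conditional Minkowski inequality, $\E_{x_0}[e_i^2\mid x_{J_i}]\le\zeta^2$. Since $H_i\in\{0,1\}$ and $\zeta\le1$,
\[
\E_{x_0}\big[(H_i+e_i)^2\mid x_{J_i}\big]\le\E_{x_0}[H_i\mid x_{J_i}]+3\zeta .
\]
Now $T_i$ is a function of $x_{J_i}$, and $T_i\le F$. Multiplying by $T_i$, taking expectations and summing gives
\[
\E_{x_0}G\le\sum_i\E_{x_0}[T_iH_i]+3\zeta\sum_i\E_{x_0}T_i\le(1+3\zeta M)\,p(x_0)=(1+\eps)\,p(x_0).
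\]

(iii) Let $\Lambda=\log(N|\varphi|/\eps)$, so that $\log s=O(\Lambda)$ and $D=O(\Lambda^2)$. Let $H_\rho$ be the indicator that $F=0$ and $\rho$ is good. It is computed by adding three layers to the circuit of $\varphi$. The first tests, for each gate, each $A_{ij}$ and each incoming wire in $A_{ij}$, whether that wire is the only true one in $A_{ij}$. The second tests, for each gate, whether the gate is false or one of its first-layer tests succeeds. The third is the conjunction of the second layer and the original output. The depth is at most $\Delta+3$ and the size is $O(s^2D)$.

Let $g_\rho$ be the approximation of $H_\rho$ given by Lemma~\ref{lem:approx} with $h=1$, $J=\{0\}$ and $\eta=(\delta/K)^2$. By Lemma~\ref{lem:gen}, $\log(1/\eta)\le(C\Lambda)^{2\Delta+1}$. Thus $G$ has order $(C\Lambda)^{3\Delta+4}\le(C\Lambda)^{6d+4}$.

Since $Z_\rho=1$ wherever $H_\rho=1$,
\[
1-Z_\rho g_\rho=(1-H_\rho)+Z_\rho(H_\rho-g_\rho).
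\]
The last term has mean square at most $K^2\eta=\delta^2$. Hence $\E_{x_0}(1-Z_\rho g_\rho)^2\le\E_{x_0}(1-H_\rho)+3\delta$. By Lemma~\ref{lem:gen}, the average of $1-H_\rho$ over $\rho$ is at most $F+\delta$ on every path. Therefore
\[
\E_{x_0}G\le\frac{p(x_0)+4\delta}{1-\delta}\le p(x_0)+10\delta=p(x_0)+\eps .
\]
\qed
\end{proof}

The specification is thus satisfied from every state of a set $X_{\rm init}$ with probability at least $1-\sup_{x_0\in X_{\rm init}}\bar p(x_0)$.

\begin{remark}
The Markov property, which enters Lemma~\ref{lem:approx} in Step~1, is what makes a low order possible. For $M$ events with arbitrary dependence, the probabilities of intersections of $o(\sqrt M)$ events do not determine the probability of the union within a constant factor \cite{LN}.
\end{remark}

\subsection{Computation of barrier certificates}
The certificates of Theorem~\ref{thm:main} may store past states. Under the following assumption they can be functions of the current state, as in \cite{JSZ}.

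\begin{assumption}\label{ass:cells}
The set $X$ is partitioned into $r$ Borel cells on which $L$ is constant. For every cell $Y$ and all $x,x'$ in a common cell, $P(x,Y)\le e^{\eps/N}P(x',Y)$.
\end{assumption}
A finite system satisfies this with $r=|X|$. It also holds if $X\subseteq\R^n$ is bounded and $P(x,\cdot)$ has a positive density $\pi(y\mid x)$ with $\ln\pi(y\mid x)$ Lipschitz in $x$, uniformly in $y$. In that case a grid refined by the labels gives $r\le C_S|\Sigma|(N/\eps)^n$, with $C_S$ depending on the system.

\begin{corollary}\label{cor:single}
Under Assumption~\ref{ass:cells}, and with $k$ as in Theorem~\ref{thm:main}, at most $r(Nr)^k$ sequential reachability tasks with certificates $B_{\nu,t}:X\to\R$ give, for all $x_0$,
\[
\bar p(x_0)\le e^{2\eps}(1+\eps)\,p(x_0)\ \text{ in case (ii)},\qquad
\bar p(x_0)\le e^{2\eps}\big(p(x_0)+\eps\big)\ \text{ in case (iii)}.
\]
\end{corollary}
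\begin{proof}
Choose a point $x_Y$ in each cell $Y$, and consider the finite chain with transition probabilities $P(x_Y,Y')$. By induction on the length, each sequence of $N$ cells has the same probability, up to a factor $e^{\pm\eps}$, under $S$ started at $x_0$ and under the finite chain started at the cell of $x_0$.

Apply Theorem~\ref{thm:main} to the finite chain, and regard the resulting $G$ as a function on $X^N$. It is again of the form \eqref{eq:sieve} or \eqref{eq:gen}. Both $G$ and $F$ are nonnegative functions of the sequence of cells, so their means under the two systems agree up to factors $e^{\pm\eps}$. This gives the stated bounds for $\E_{x_0}G$.

Finally, $G$ is a linear combination of indicators that prescribe the cells at time $0$ and at no more than $k$ other times. There are at most $r(Nr)^k$ of these. Use the exact certificates of Theorem~\ref{thm:barrier}(ii). \qed
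\end{proof}

\begin{corollary}\label{cor:alg}
Let $X$ have $r$ elements, and let $P$ and $\eps$ be rational. Weights and certificates $B_{\nu,t}:X\to\R$ with the accuracy of Theorem~\ref{thm:main}(ii) or (iii) can be computed deterministically in time $(Nr)^{O(k)}$ times a polynomial in the length of the input.
\end{corollary}
\begin{proof}
Treat each initial state separately. Expand the weights, of the order used in the proof of Theorem~\ref{thm:main}, in the indicators that prescribe states at that many times. The functions $T_i$ and $Z_\rho$ are expanded in the same way, by evaluating the formula and by multiplying out the gates, respectively. We have $M\le N^{O(k)}$ in case (ii) and $|\mathcal R|=2^{2D}\le N^{O(k)}$ in case (iii), so there are $(Nr)^{O(k)}$ unknown coefficients.

The mean $\E_{x_0}G$ is a convex quadratic function of these coefficients. Its data are sums of probabilities of sequential reachability events, each obtained by $N-1$ matrix--vector products. A minimizer is found by solving a rational linear system exactly, and it is at least as good as the weights of Theorem~\ref{thm:main}. The certificates follow from the backward recursion of Theorem~\ref{thm:barrier}(ii). \qed
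\end{proof}

\begin{remark}
Soundness does not need a partition. If the weights range over a finite dictionary, each square in \eqref{eq:sieve} or \eqref{eq:gen} is a quadratic form whose matrix is positive semidefinite with constant entry $1$. Lemmas~\ref{lem:sieve} and~\ref{lem:gen} remain true for all such matrices. The inequalities of Theorem~\ref{thm:barrier}(i) are then jointly convex in the matrices and the certificates. For polynomial data on compact sets they can be imposed by sum-of-squares constraints, as in \cite[Lemma~2]{JSZ}. We make no accuracy claim for that restriction.
\end{remark}

\subsection{Computational complexity}
For fixed $h$, Theorem~\ref{thm:main}(ii) uses $\exp(O(\log^2N\log(N/\eps)))$ certificates, whatever the size of the formula. For fixed $d$, the number in Theorem~\ref{thm:main}(iii) is quasi-polynomial in $N$, $|\varphi|$ and $1/\eps$. The bounds of Corollaries~\ref{cor:single} and~\ref{cor:alg} are also quasi-polynomial in $r$. When a formula has a small DFA, the product construction remains cheaper.

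The dependence on $h$ and $d$ cannot be removed. The parity argument below is standard and goes back to an example of Mansour reported in \cite{LV}.

\begin{proposition}\label{prop:order}
Let $x_{t+1}=w_t$ be uniform on $\{0,1\}$, and let $a$ hold at $1$.
\begin{enumerate}
\item[(i)] For each $h\ge1$ there is a safe formula of witness size $h$, with $N=h+1$, such that every majorant with mean below $2p$ needs order at least $h$.
\item[(ii)] For all integers $b\ge2$ and $j\ge1$ there is a safe formula of depth $2j$ and size $2^{O(bj)}$, with $N=b^j+1$ and $p=1/2$, such that every majorant with mean below $1$ needs order at least $b^j$.
\end{enumerate}
\end{proposition}
\begin{proof}
The uniform law on the words $(x_1,\dots,x_{N-1})$ of a given parity has uniform marginals on any $N-2$ coordinates. A function of order less than $N-1$ therefore has the same mean under this law as under the system.

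For (i), take $\bigvee_{t=1}^h\nxt^t\neg a$. Its only violating word has probability $2p$ in its parity class.

For (ii), the parity of $b$ bits and its negation are disjunctions of $2^{b-1}$ conjunctions of $b$ literals. Nest these $j$ times, with leaves $\nxt^ta$ and $\nxt^t\neg a$. The resulting formula has the stated depth and size, and its violating words form a parity class. \qed
\end{proof}

\section{Case Studies}

We compare the method with automata on two analytic examples. Both use the system of Example~1, which satisfies Assumption~\ref{ass:cells} with two cells. Let $y$ and $z$ be the sets of $i\in\{1,\dots,m\}$ with a fault at time $i$ and at time $m+i$, respectively. They are independent, and their common law $\mu$ includes each element independently with probability $1/n$.

\subsection{Running example}
The formula \eqref{eq:ex} is violated exactly when $y\cap z\ne\emptyset$. Thus $p=1-(1-1/m)^m$, which tends to $1-1/e\approx0.632$. Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:single} give relative error $O(\eps)$ with quasi-polynomially many certificates.

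Constant weights already illustrate the gain. Put $\lambda_i=(i-1)/m$ and $g_{ij}=1/(1+\lambda_i)$. The sum $\sum_{j<i}T_j$ is independent of $T_i$. It has mean $\lambda_i$ and second moment at most $\lambda_i+\lambda_i^2$. Hence
\[
\E\,G\le\frac1m\sum_{i=1}^m\frac1{1+\lambda_i}\le\ln2+\frac1m<\frac34 .
\]
Here $G$ is a sum of at most $m^3$ sequential reachability tasks of order $6$.

\begin{proposition}\label{prop:dfa}
A DFA that accepts every trace of length $N$ violating $\varphi_m$, and accepts the trace of the system with probability at most $3/4$, has at least $e^{\sqrt m}/4$ states.
\end{proposition}
\begin{proof}
Group the rejected pairs $(y,z)$ by the automaton state after time $m$. Each group is a product $\mathcal Y\times\mathcal Z$ of families in which all pairs are disjoint. Let $Y$ be the union of the sets in $\mathcal Y$. Then
\[
\mu(\mathcal Y)\mu(\mathcal Z)\le(1-1/n)^{m-|Y|}(1-1/n)^{|Y|}\le e^{-n}.
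\]
The groups have total probability at least $1/4$. \qed
\end{proof}

This applies in particular to the DFA from which \cite[Theorem~2]{JSZ} starts. For $m=10^4$, at most $10^{12}$ tasks certify $p\le0.694$, whereas a DFA needs more than $10^{42}$ states to give even $3/4$.

\subsection{Comparison with nonnegative automata}
Nondeterminism does not close the gap. A \emph{nonnegative automaton} with $R$ states consists of vectors $\alpha,\beta\in[0,\infty)^R$ and bounded Borel maps $A_t:X\to[0,\infty)^{R\times R}$. It assigns to a path the value
\[
W(\bx)=\alpha^{\top}A_0(x_0)\cdots A_{N-1}(x_{N-1})\,\beta,
\]
and it is \emph{sound} if $W\ge F$. This covers DFAs, unambiguous automata, and nondeterministic automata with a union bound over runs.

A certificate on the product is a family $B_t:X\to\R^R$ with $B_{N-1}\ge A_{N-1}\beta$ and $B_t(x)\ge A_t(x)\,\E B_{t+1}(f(x,w_t))$. By backward induction, the bound $\alpha^\top B_0(x_0)$ that it certifies is at least $\E_{x_0}W$.

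Consider the safe formula
\[
\varphi'_m=\bigvee_{i=1}^m\nxt^i\big(a\wedge\nxt^ma\big)
\]
of depth $2$ and size $O(m^2)$. It is violated exactly when $y\cap z=\emptyset$, which has probability $p'=(1-1/m)^m\in[1/4,1/e]$. By Corollary~\ref{cor:single}, any fixed additive accuracy is reached with $\exp((\log m)^{O(1)})$ certificates on $X$.

\begin{proposition}\label{prop:nonneg}
Every sound nonnegative automaton for $\varphi'_m$ with $\E W\le p'+1/400$ has at least $e^{\sqrt m/150}/100$ states.
\end{proposition}
\begin{proof}
Let $\mathcal I$ be the set of intersecting pairs. We first show, by the argument of Babai, Frankl and Simon \cite{BFS}, that all families $\mathcal Y,\mathcal Z$ satisfy
\begin{equation}\label{eq:corr}
(\mu\times\mu)\big((\mathcal Y\times\mathcal Z)\cap\mathcal I\big)\ge\frac{\mu(\mathcal Y)\mu(\mathcal Z)}{40}-e^{-n/50}.
\end{equation}
Suppose not. Then both families have measure above $40e^{-n/50}$, and a random pair from $\mathcal Y\times\mathcal Z$ intersects with probability below $1/40$. Let $\mathcal Y'$ consist of the $y\in\mathcal Y$ that meet at most a $1/20$ fraction of $\mathcal Z$, measured by $\mu$. By Markov's inequality, $\mu(\mathcal Y')\ge\mu(\mathcal Y)/2>e^{-n/16}$.

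For any set $Y$ of at most $m/2$ elements, the Chernoff bound gives $\mu\{y:|y\setminus Y|<n/4\}\le e^{-n/16}$. We can therefore choose, one after another, $n$ disjoint sets of size $n/4$, each contained in a member of $\mathcal Y'$. A random member of $\mathcal Z$ meets at most $n/20$ of them on average, so at least half of $\mathcal Z$ meets at most $n/10$ of them. Under $\mu$, these sets are met independently, each with probability at least $1-e^{-1/4}>1/5$. The Chernoff bound now gives $\mu(\mathcal Z)\le2e^{-n/40}$, a contradiction. This proves \eqref{eq:corr}.

Cut the matrix product after time $m$ and use the independence of the two halves. This gives
\[
\E[W\mid y,z]=\sum_{j=1}^R\alpha_j(y)\beta_j(z)
\]
with nonnegative factors, and the sum is at least $1$ on disjoint pairs. Since $\E W\le1$, we can drop the terms of mean zero and rescale so that $\E\alpha_j=\E\beta_j\le1$.

Set all $\alpha_j$ to zero at each $y$ where one of them exceeds $40R$, and treat the $\beta_j$ in the same way. Call the resulting sum $W'$. By Markov's inequality, the affected pairs have probability at most $1/20$, so $\E W'\ge p'-1/20\ge1/5$. Apply \eqref{eq:corr} to the superlevel sets of each pair of truncated factors, and integrate over the levels in $[0,40R]^2$. Summing over $j$ gives
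\[
\E[W'\one_{\mathcal I}]\ge\frac{\E W'}{40}-1600R^3e^{-n/50}\ge\frac1{200}-1600R^3e^{-n/50}.
\]
On the other hand, $\E[W'\one_{\mathcal I}]\le\E W-p'\le1/400$. Hence $R^3\ge e^{n/50}/640000$. \qed
\end{proof}

\section{Conclusions}
We replaced the sum over automaton runs by a signed sum of tasks that observe few time instants. On every Borel system, the resulting barrier bound can reach relative error $\eps$ for safe formulas and additive error $\eps$ for all LTL$_F$ formulas. The number of certificates is quasi-polynomial when the witness size or the depth, respectively, is fixed, and in the worst case this is impossible for products with nonnegative automata. It remains open whether the order in Theorem~\ref{thm:main}(ii) must grow with the horizon, and whether the dependence on the number of cells in Corollary~\ref{cor:single} can be removed.

\end{document}
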